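# The price of a common phase-2 sample for weighted treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-phase observational study, costly covariates are measured on one subsample, which is then used to report several weighted average treatment effects. The optimal sampling probabilities are known for each weight function, but they change with the weight. We ask how closely a single design can approach all of these optima.

We determine the order of the unavoidable variance inflation for a class that contains all smooth concave weights. The outcome is assumed bounded with conditional variance bounded below, and the costly covariates may change the odds of treatment by a bounded factor. If the outcome is unavailable at phase 1, the inflation equals, up to constants, an explicit functional of the phase-1 propensity score, for every distribution and every sampling fraction $\bar q$. Its worst case is of order $1+\log(1/\bar q)$. If the outcome is available at phase 1, the worst case is of order $\bar q^{-1/2}$, and a design based on propensity ranks attains this order. For $\beta$-Hölder weights bounded away from zero, with $\beta>1$, a binary phase-1 outcome, and treatment and outcome probabilities bounded away from zero and one, the worst case is of order $\bar q^{-1/(2\beta)}$. Sequential designs do not remove this growth.

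## 1 Introduction

Two-phase sampling records inexpensive variables for a whole cohort and expensive variables for a selected part of it [1]. Precision depends on which units are selected. For a single parameter, the classical answer is Neyman allocation, which samples in proportion to the conditional standard deviation of the influence function.

Causal analyses seldom have a single parameter. The average treatment effect (ATE), the effects on the treated and untreated (ATT and ATU), and the overlap effect (ATO) all belong to the family of propensity-score-weighted average treatment effects (WATEs) [2]. An analyst may compare many weights, or choose one after inspecting overlap. Overlap in the costly covariates becomes visible only after the phase-2 budget has been spent.

Harada and Taguri [3] derived the efficiency bound for each WATE under two-phase sampling, an enriched estimator that attains it, and the allocation that minimizes it. They also found that recording the outcome at phase 1 can reduce variance considerably. Their allocation is specific to one weight. This paper determines how far its optimality can be extended to a class of weights.

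Several lines of work bear on this question. Comparing a compromise design with the separate optima is standard in multipurpose surveys [4] and experimental design [5]. In two-phase studies, the closest work is that of Wang et al. [6], whose maximin rule improves on a benchmark design for every component of a finite-dimensional parameter. In computer science, Langberg and Schulman [7] sample in proportion to the envelope of a normalized function class, and Cohen [8] shows that one sample serves all monotone statistics with logarithmic overhead. Our upper bounds use both ideas. Armstrong [9] proves efficiency bounds for adaptive designs, and Kluger and Bates [10] develop inference for multiwave two-phase sampling. To our knowledge, matching bounds on the loss from a common design have not been obtained for a class of causal estimands.

The paper makes four contributions.

1. Under outcome-independent sampling and Assumption 1 below, we characterize the loss up to constants for every distribution and budget, and give a design that attains it. The constants do not depend on overlap.
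2. Under outcome-dependent sampling and the same assumption, we show that the worst-case loss rises from logarithmic order to $\bar q^{-1/2}$. The lower bound applies to every regular phase-1 distribution with a nonconstant treatment contrast.
3. For binary outcomes with probabilities bounded away from zero and one, we find the exact exponent $1/(2\beta)$ for Hölder classes of weights.
4. We extend the lower bounds, in the local asymptotic minimax sense, to sequential designs and arbitrary estimators.

## 2 Preliminaries

### 2.1 Weighted Effects under Two-Phase Sampling

The full data are independent copies of $(A,V,W,Y)\sim P$. Here $A\in\{0,1\}$ is the treatment, $Y\in[0,1]$ is the outcome, and $X=(V,W)$ consists of inexpensive covariates $V$ and costly covariates $W$. The phase-1 information is $S=(A,V)$ under outcome-independent sampling (IS) and $S=(A,V,Y)$ under outcome-dependent sampling (ODS). Phase 2 reveals the remaining variables.

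Write
$$
\pi=P(A=1\mid X),\qquad e=P(A=1\mid V),\qquad \mu_a=E(Y\mid A=a,X),
$$
and let $\tau(X)=\mu_1-\mu_0$, $e_1=e$, and $e_0=1-e$. For each distribution considered, $\pi$ is bounded away from zero and one and $\operatorname{Var}(Y\mid A,X)>0$.

A weight is a positive, continuously differentiable function $h$ on $(0,1)$. Its WATE is
$$
\tau_h=C_h^{-1}E\{h(\pi)\tau(X)\},\qquad C_h=Eh(\pi),
$$
which is a causal effect under consistency and unconfoundedness given $X$. Put $w_1(x)=h(x)/x$ and $w_0(x)=h(x)/(1-x)$.

A design with budget $\bar q\in(0,1]$ is a function $q(S)\le1$ that is bounded away from zero and satisfies $Eq(S)\le\bar q$. Units enter phase 2 independently with probabilities $q(S)$.

We use Proposition 2 of Ref. [3], an instance of the theory in Ref. [11]. The full-data efficient influence function of $\tau_h$ is $C_h^{-1}\psi_h$, where
$$
\psi_h=(2A-1)w_A(\pi)(Y-\mu_A)+\{h(\pi)+h'(\pi)(A-\pi)\}\{\tau(X)-\tau_h\}. \tag{1}
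$$
With $\sigma_h^2=\operatorname{Var}(\psi_h\mid S)$, the efficiency bound under $q$ is $C_h^{-2}\mathcal V_h(q)$, where
$$
\mathcal V_h(q)=E\psi_h^2+E\{(q^{-1}-1)\sigma_h^2\}
=E[\{E(\psi_h\mid S)\}^2]+E(\sigma_h^2/q). \tag{2}
$$

### 2.2 The Price of a Common Design

Let $\mathcal V_h^*$ be the infimum of $\mathcal V_h(q)$ over designs with budget $\bar q$.

**Definition 1.** The price of a common design for a class $\mathcal H$ of weights is
$$
R(\mathcal H)=\inf_q\ \sup_{h\in\mathcal H}\ \frac{\mathcal V_h(q)}{\mathcal V_h^*}.
$$
We write $R_{\rm IS}$ or $R_{\rm ODS}$ according to the phase-1 information.

The design in this definition may depend on $P$. A lower bound on $R$ therefore applies even with perfect pilot information. Averaging the separate designs, or taking $q\equiv\bar q$, shows that $1\le R(\mathcal H)\le\min(|\mathcal H|,1/\bar q)$.

Two elementary bounds will be used throughout. If $r(S)$ is bounded away from zero and $Er\le1$, then $q=\min(1,\bar q r)$ is a design, and
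$$
\mathcal V_h(q)\le E\psi_h^2+\bar q^{-1}E(\sigma_h^2/r). \tag{3}
$$
Moreover,
$$
\max\{E\psi_h^2,\ (E\sigma_h)^2/\bar q\}\le\mathcal V_h^*\le E\psi_h^2+(E\sigma_h)^2/\bar q. \tag{4}
$$
The left inequality follows from (2) and Cauchy–Schwarz. For the right one, take $r=(\sigma_h+t)/(E\sigma_h+t)$ in (3) and let $t\downarrow0$.

Our main class $\mathcal M$ consists of the weights for which $w_1$ is nonincreasing and $w_0$ is nondecreasing. Under such a weight, a unit counts at least as much when its treatment was less likely. The class contains every concave weight, including those of the ATE, ATT, ATU, and ATO.

**Assumption 1.** For fixed $\varepsilon\in(0,1/4)$ and $\Lambda>1$, almost surely,
$$
\operatorname{Var}(Y\mid A,X)\ge\varepsilon,\qquad
\Lambda^{-1}\le\frac{\pi/(1-\pi)}{e/(1-e)}\le\Lambda .
$$

This assumption permits arbitrarily poor overlap in $V$ and heterogeneous effects. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors, which never depend on $\bar q$.

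## 3 Sharp Bounds on the Price

Proofs for this section and the next are in Appendix A.

### 3.1 Outcome-Independent Sampling

Define
$$
k(x)=E\min\Big(\frac ex,\frac{1-e}{1-x}\Big),\qquad
\rho(x)=\min\Big\{\frac{\bar q}{k(x)},\,x(1-x)\Big\},\qquad
T=\frac{E\rho(e)}{\bar q}.
$$
These quantities involve only the budget and the distribution of the phase-1 propensity score.

**Proposition 1.** Under Assumption 1, for every $P$ and $\bar q$,
$$
\max\Big\{1,\ \frac{\varepsilon}{100\Lambda^4}\Big(\frac T2-3\Big)\Big\}
\le R_{\rm IS}(\mathcal M)\le\frac{45\Lambda^4}{\varepsilon}\max(1,T).
$$
The upper bound is achieved by
$$
q(A,V)=\frac{\rho(e)}{2e_A\max(1,T)}. \tag{5}
$$
The lower bound already holds for the concave weights
$$
h(x)=\Big(\frac{\alpha_1}{x}+\frac{\alpha_0}{1-x}\Big)^{-1},\qquad \alpha_0,\alpha_1>0. \tag{6}
$$
The supremum of $R_{\rm IS}(\mathcal M)$ over distributions satisfying Assumption 1 is of order $1+\log(1/\bar q)$, with constants depending only on $\varepsilon$ and $\Lambda$.

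Thus $R_{\rm IS}(\mathcal M)\asymp1+T$ for each distribution. Design (5) takes equal expected numbers of treated and untreated units at each value of $V$, and it uses no information about $W$. Up to scale, (6) is a one-parameter family that runs from the ATT through the ATO to the ATU.

**Remark 1.** Since $k(x)\ge E\min(e,1-e)$, we have $T\le1/E\min(e,1-e)$. Under IS and Assumption 1, a large price therefore requires poor overlap or a rare treatment arm.

### 3.2 Outcome-Dependent Sampling

Let $U=u(A,V)$ measure how extreme a unit is within its treatment arm:
$$
u(1,v)=P\{A=1,\ e\le e(v)\},\qquad u(0,v)=P\{A=0,\ e\ge e(v)\}.
$$

**Proposition 2.**

(a) Under Assumption 1 and ODS, the function
$$
q=\min\Big(1,\frac{\bar q}{3\sqrt U}\Big) \tag{7}
$$
is a design with budget $\bar q$. For every $h\in\mathcal M$, it satisfies
$$
\mathcal V_h(q)\le\big(1+9\Lambda^2\varepsilon^{-1/2}\bar q^{-1/2}\big)\mathcal V_h^* .
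$$

(b) Let $P_S$ be any distribution of $(A,V,Y)$ such that

- $\operatorname{Var}(Y\mid A,V)\ge\varepsilon$;
- $e$ has a bounded density supported in a compact subinterval of $(0,1)$; and
- $\Delta(V)=E(Y\mid A=1,V)-E(Y\mid A=0,V)$ is not almost surely constant.

There are $c_0,K_0>0$, depending only on $P_S$ and $\Lambda$, with the following property. For every integer $K$ with $K_0\le K\le\bar q^{-1/2}$, there are a distribution $P$ and a set $\mathcal H$ of at most $K$ concave weights such that
$$
R_{\rm ODS}(\mathcal H)\ge c_0K.
$$
The distribution $P$ has margin $P_S$, satisfies Assumption 1, and has a binary $W$ with $|\pi-e|=1/K$.

Consequently, the supremum of $R_{\rm ODS}(\mathcal M)$ under Assumption 1 is of order $\bar q^{-1/2}$.

The distributions in (b) have good overlap, so their IS price is bounded by Remark 1. Their ODS price grows polynomially, although $W$ barely changes the propensity score. In the worst case, dividing the budget equally among the estimands cannot be improved by more than a constant factor until their number reaches $\bar q^{-1/2}$.

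The mechanism is the derivative term in (1). When $Y$ is known and $W$ is weak, enrichment removes nearly all other variation. What remains is concentrated on units whose propensity score lies where $h'$ changes quickly. Weights that bend at different places need different units.

**Remark 2.** The example can also be read in terms of sample size. In a cohort of size $n$, any one of its estimands has an efficiency bound within a constant factor of the full-cohort bound with $m=n/K^2$ measurements. Achieving this for all of them requires at least a constant multiple of $n/K=\sqrt{nm}$ measurements.

### 3.3 Smooth Weights

The weights in Proposition 2(b) bend sharply. Requiring smoothness lowers the exponent, but the price remains polynomial.

For $\beta>1$, put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H_\beta$ contain the functions $h\ge1/2$ on $[0,1]$ whose derivatives of orders $0,\ldots,\ell$ are bounded by 2 and which satisfy
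$$
|h^{(\ell)}(x)-h^{(\ell)}(y)|\le2|x-y|^{\beta-\ell}.
$$
For $c\in(0,1/4]$, let $\mathcal P_c$ contain the distributions with binary $Y$ and $\pi,\mu_0,\mu_1\in[c,1-c]$. The covariates are unrestricted, and the nuisance functions need not be smooth.

**Proposition 3.** With constants depending only on $\beta$ and $c$,
$$
\sup_{P\in\mathcal P_c}R_{\rm ODS}(\mathcal H_\beta)\asymp\bar q^{-1/(2\beta)},
\qquad
\sup_{P\in\mathcal P_c}R_{\rm IS}(\mathcal H_\beta)\asymp1 .
$$

The lower bound uses a second mechanism. A costly effect modifier can contribute equal and opposite amounts to the residual and heterogeneity terms of (1). The ATE then has no phase-2 variance at all. Each local perturbation of its weight creates phase-2 variance in a different stratum.

## 4 Further Methodological Considerations

### 4.1 Can a Sequential Design Do Better?

A sequential design sees $S_1,\ldots,S_n$ and selects units one at a time. It may use external randomization and all earlier measurements. This covers stratified, matched, and multiwave sampling.

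**Proposition 4.** Fix $P$ and $\bar q$. Suppose that weights $h_1,\ldots,h_K$, disjoint events $B_1,\ldots,B_K$ determined by $S$, and $\gamma>0$ satisfy
$$
\{E(\sigma_{h_j}\mathbf 1_{B_j})\}^2\ge\gamma\,\bar q\,\mathcal V^*_{h_j},\qquad j=1,\ldots,K. \tag{8}
$$

(a) Then $R(\{h_1,\ldots,h_K\})\ge\gamma K$.

(b) Suppose also that each function
$$
u_j=\mathbf 1_{B_j}\{\psi_{h_j}-E(\psi_{h_j}\mid S)\}/\sigma_{h_j}
$$
is bounded, with $0/0=0$. Consider any sequential designs with expected size at most $\bar q n$ under $P$, and any estimators $\hat\tau_1,\ldots,\hat\tau_K$. There are indices $j=j_n$ and distributions $Q_n$, with the same phase-1 margin as $P$ and $dQ_n/dP=1+O(n^{-1/2})$, such that
$$
\liminf_{n\to\infty}\ \max_{Q\in\{P,Q_n\}}
\frac{nE_Q\{\hat\tau_j-\tau_{h_j}(Q)\}^2}{C_{h_j}^{-2}\mathcal V^*_{h_j}}\ge\frac{\gamma K}{8}.
$$

Apart from the trivial bound $R\ge1$, every lower bound on the price in this paper is proved by verifying (8) with bounded $u_j$. Each therefore holds for sequential designs and arbitrary estimators, up to a factor of 8.

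### 4.2 Which Conditions Matter?

**Proposition 5.**

(a) If the odds-ratio condition is removed from Assumption 1, the supremum of $R_{\rm IS}(\mathcal M)$ is of order $1/\bar q$.

(b) If $P\in\mathcal P_c$ and $\tau(X)$ is constant, then $R_{\rm ODS}(\mathcal M)$ is bounded by a constant depending only on $c$.

Part (a) shows that poor overlap hidden in $W$ can produce the largest possible order. Part (b) shows that, within $\mathcal P_c$, the polynomial price for $\mathcal M$ requires effect heterogeneity.

## 5 Discussion

Weight-specific Neyman allocation extends to a class of weights only at a price. Under Assumption 1, that price is at most logarithmic without a phase-1 outcome, and its order is determined by the phase-1 propensity distribution. With a phase-1 outcome it can be of order $\bar q^{-1/2}$, even under good overlap.

Recording the outcome never increases an efficiency bound. What changes is that the best attainable precision becomes much more specific to the estimand. A study that seeks the full benefit of ODS may need to fix its weight before phase 2. Otherwise, (7) provides a guarantee of optimal worst-case order without pilot measurements of $W$.

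Our bounds are sharp in order, and we have not optimized the constants. They concern large cohorts at each fixed sampling fraction. Designs (5) and (7) are stated in terms of the population phase-1 propensity score, and the design behind Proposition 3 also uses the conditional distribution of $W$. We have not analyzed the effect of estimating these inputs. A characterization of the ODS price for each full-data distribution, analogous to Proposition 1, remains open.

## Appendix A Proofs and Derivations

### A.1 Proof of Proposition 4

For (a), every design has an index $j$ with $E(q\mathbf 1_{B_j})\le\bar q/K$. By (2) and Cauchy–Schwarz,
$$
\mathcal V_{h_j}(q)\ge\frac{K}{\bar q}\{E(\sigma_{h_j}\mathbf 1_{B_j})\}^2\ge\gamma K\mathcal V_{h_j}^*. \tag{9}
$$

For (b), we use Le Cam's two-point method with a score of constant conditional variance, a device also used in Ref. [9]. Choose $j$ such that the expected number of measured units in $B_j$ under $P$ is at most $\bar qn/K$. Set
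$$
t^2=K/(\bar qn),\qquad dQ_n=(1+tu_j)\,dP.
$$
For large $n$ this is a probability distribution satisfying positivity. Its phase-1 margin is unchanged because $E(u_j\mid S)=0$. The influence-function property gives
$$
d_n:=\tau_{h_j}(Q_n)-\tau_{h_j}(P)=tC_{h_j}^{-1}E(\sigma_{h_j}\mathbf 1_{B_j})+o(t).
$$

Given all information available when a unit is selected, its unobserved variables follow their conditional distribution given its own $S$. A measurement in $B_j$ therefore contributes
$$
-E\{\log(1+tu_j)\mid S\}\le t^2/2+O(t^3)
$$
to the Kullback–Leibler divergence. Other measurements contribute zero. By the chain rule, the divergence between the two laws of all observed data is at most $1/2+o(1)$. By Pinsker's inequality, so is their total variation distance $\mathrm{TV}$.

The two squared errors of any estimate sum to at least $d_n^2/2$. Integrating against the minimum of the two laws shows that the larger mean squared error is at least $d_n^2(1-\mathrm{TV})/4$. Substituting $d_n$ and using (8) proves (b). ∎

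### A.2 Proof of Proposition 1

Put $b_h=w_A(e)$. Then
$$
E(b_h\mid V)=2h(e),\qquad E(b_h^2\mid V)=\frac{h^2(e)}{e(1-e)}.
$$

**Lemma 1.** Under Assumption 1, every $h\in\mathcal M$ satisfies
$$
|\psi_h|\le3\Lambda b_h,\qquad \sigma_h\le3\Lambda b_h,\qquad E\psi_h^2\ge\varepsilon\Lambda^{-2}Eb_h^2 .
$$
Under IS, also $\sigma_h\ge\sqrt\varepsilon\,\Lambda^{-1}b_h$.

*Proof.* The functions $w_0$ and $w_1$ move in opposite directions, and $w_0(x)/w_1(x)=x/(1-x)$. Hence $w_A(\pi)/b_h\in[\Lambda^{-1},\Lambda]$.

Monotonicity also gives $-h(x)/(1-x)\le h'(x)\le h(x)/x$. It follows that
$$
0\le h(\pi)+h'(\pi)(A-\pi)\le w_A(\pi).
$$
Since $|\tau(X)-\tau_h|\le2$, (1) yields $|\psi_h|\le3w_A(\pi)$, which proves both upper bounds.

The lower bounds follow from $\operatorname{Var}(\psi_h\mid A,X)\ge\varepsilon w_A^2(\pi)$ and the law of total variance. ∎

**Upper bound.** The function (5) is at most $1/2$, is bounded away from zero, and has mean $\bar qT/\max(1,T)\le\bar q$.

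For $h\in\mathcal M$, we have $h(y)\ge h(x)\min\{y/x,(1-y)/(1-x)\}$. Taking expectations at $y=e$ gives $h(x)k(x)\le Eh(e)$. Therefore
$$
\begin{aligned}
\mathcal V_h(q)\le E(\psi_h^2/q)
&\le36\Lambda^2\max(1,T)\,E\{h^2(e)/\rho(e)\}\\
&\le36\Lambda^2\max(1,T)\big[\{Eh(e)\}^2/\bar q+Eb_h^2\big].
\end{aligned}
$$
By (4) and Lemma 1,
$$
\mathcal V_h^*\ge\varepsilon\Lambda^{-2}\max\big[4\{Eh(e)\}^2/\bar q,\ Eb_h^2\big].
$$
Dividing gives the upper bound.

**Lower bound.** We may assume $T>6$. Define a measure on $(0,1)$ by
$$
\lambda(I)=\bar q^{-1}E[\rho(e)\mathbf 1\{e\in I\}].
$$
Its total mass is $T$. Its atoms have mass at most one because $k(x)\ge P(e=x)$.

Start at $x_0=0$, and let $x_j$ be the first point with $\lambda((x_{j-1},x_j])\ge1$. Each resulting interval has mass in $[1,2]$, so we can form $\lfloor T/2\rfloor$ of them. Discard the first and last, leaving at least $T/2-3$.

For a remaining interval $I=(x_{j-1},x_j]$, take $B=\{e\in I\}$ and the weight (6) with
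$$
\alpha_1=E[e\mathbf 1\{e\le x_{j-1}\}],\qquad
\alpha_0=E[(1-e)\mathbf 1\{e>x_j\}].
$$
This weight is concave, being proportional to the harmonic mean of two positive affine functions. There is $\lambda$-mass at least one on each side of $I$. Since $\rho(x)\le x(1-x)$, we obtain $\alpha_0,\alpha_1\ge\bar q$.

For $x\in I$, we have $k(x)\ge\alpha_1/x+\alpha_0/(1-x)=1/h(x)$. Thus
$$
H:=E\{h(e)\mathbf 1_B\}\ge E\{\mathbf 1_B/k(e)\}\ge\lambda(I)\ge1.
$$
Because $h(x)\le x/\alpha_1$ and $h(x)\le(1-x)/\alpha_0$, each side of $I$ contributes at most one to $Eh(e)$. Hence $Eh(e)\le H+2\le3H$. The same two inequalities give
$$
Eb_h^2\le(\alpha_1^{-1}+\alpha_0^{-1})Eh(e)\le6H^2/\bar q.
$$
By (4) and Lemma 1,
$$
\bar q\mathcal V_h^*\le9\Lambda^2(6+36)H^2,\qquad
\{E(\sigma_h\mathbf 1_B)\}^2\ge4\varepsilon\Lambda^{-2}H^2.
$$
So (8) holds with $\gamma=\varepsilon/(100\Lambda^4)$, and Proposition 4 applies. Lemma 1 also shows that the functions $u_j$ are bounded.

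**Worst case.** The variable $U$ of Section 3.2 is a distribution-function transform within each arm, so
$$
P(A=a,\ U\le x)\le x,\qquad a=0,1. \tag{10}
$$
Since $k(e)\ge u(1,V)/e$,
$$
T\le E\{A\min(U^{-1},\bar q^{-1})\}\le\int_0^{1/\bar q}\min(1,1/y)\,dy=1+\log(1/\bar q).
$$

Conversely, suppose $L=\lfloor\log_4(1/\bar q)\rfloor\ge1$. Let $\pi=e$ take the values $4^{-j}$, $1\le j\le L$, with probabilities $p_j\propto2^j$. Let $Y$ be an independent fair coin. Assumption 1 holds.

Summing two geometric series gives $k(4^{-j})\le3p_j$. Also $p_j\ge2^{j-L-1}$, so
$$
p_j4^{-j}(1-4^{-j})\ge\tfrac38\,4^{-L}\ge\tfrac38\,\bar q.
$$
Each value of $e$ therefore contributes at least $1/3$ to $T$, and $T\ge L/3$. ∎

### A.3 Proof of Proposition 2

**Part (a).** By (10),
$$
EU^{-1/2}\le\int_0^\infty\min(1,2/y^2)\,dy=2\sqrt2<3.
$$
Thus (3) applies with $r=1/(3\sqrt U)$.

Any more extreme unit in the same arm has a value of $b_h$ at least as large. Hence $b_h^2U\le Eb_h^2$, and Lemma 1 gives
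$$
\sigma_h\sqrt U\le3\Lambda^2\varepsilon^{-1/2}(E\psi_h^2)^{1/2}.
$$
Consequently,
$$
\mathcal V_h(q)\le E\psi_h^2+9\Lambda^2\varepsilon^{-1/2}\bar q^{-1}(E\psi_h^2)^{1/2}E\sigma_h .
$$
By (4), $E\psi_h^2\le\mathcal V_h^*$ and $E\sigma_h\le(\bar q\mathcal V_h^*)^{1/2}$. This proves (a).

**Part (b).** Constants in this part depend only on $P_S$ and $\Lambda$. Choose $c>0$ with $e\in[2c,1-2c]$, and let $D$ bound the density of $e$. Put $\delta=1/K$, and take $K_0\ge1/c$.

Let $W$ be a fair sign independent of $V$, and set $\pi=e+\delta W$. Given $(A,X)$, draw $Y$ from $P_S(\cdot\mid A,V)$. This distribution has margin $P_S$ and $\tau(X)=\Delta(V)$. It satisfies Assumption 1 for large $K$. Moreover,
$$
P(W=1\mid S)=\frac{e_A+(2A-1)\delta}{2e_A}\in[1/4,3/4]. \tag{11}
$$

Choose $a\in(0,1]$ such that $G=\{|\Delta(V)-E\Delta(V)|\ge2a\}$ has probability $p>0$. Divide $[0,1]$ into intervals $I_1,\ldots,I_K$ of length $\delta$, and put $B_j=G\cap\{e\in I_j\}$. These events have total probability $p$, and each has probability at most $D\delta$. At least $pK/(2D)$ of them therefore have probability at least $p\delta/2$. Retain those indices.

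Set $\kappa=a/4$. Define $h_j$ by $h_j(1)=1$, with $h_j'$ equal to $\kappa$ to the left of $I_j$, zero to its right, and linearly interpolated on $I_j$. This is a concave weight with values in $[1-\kappa,1]$. Hence
$$
|\tau_{h_j}-E\Delta(V)|\le\frac{2\kappa}{1-\kappa}\le a,
$$
and $|\Delta(V)-\tau_{h_j}|\ge a$ on $G$.

For fixed $S$, (1) shows that the values of $\psi_{h_j}$ at $W=1$ and $W=-1$ differ by
$$
\{h_j'(e+\delta)-h_j'(e-\delta)\}(A-e)\{\Delta(V)-\tau_{h_j}\}+O(\delta). \tag{12}
$$
The remainder is uniform in $j$ and $S$, because $h_j$ and $h_j'$ are uniformly bounded and $\pi\in[c,1-c]$. By (11), $\sigma_{h_j}$ lies between $\sqrt3/4$ and $1/2$ times the absolute value of (12), and $|u_j|\le\sqrt3$.

On $B_j$, the leading term in (12) has absolute value at least $2ca\kappa$. Everywhere it is bounded. It vanishes unless $e$ is within $\delta$ of $I_j$, an event of probability at most $3D\delta$. For large $K$ we conclude that
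$$
E(\sigma_{h_j}\mathbf 1_{B_j})\gtrsim\delta,\qquad E\sigma_{h_j}\lesssim\delta,\qquad E\psi_{h_j}^2\asymp1. \tag{13}
$$
Since $\bar q\le\delta^2$, (4) gives $\bar q\mathcal V_{h_j}^*\lesssim\delta^2$. Condition (8) thus holds with a constant $\gamma$ for at least $pK/(2D)$ weights. This proves (b).

Remark 2 follows from (13), (4), and the first inequality in (9), which is valid at every budget. ∎

### A.4 Proof of Proposition 3

Under IS, $|\psi_h|\lesssim1$ and $\sigma_h\gtrsim1$ uniformly over $\mathcal H_\beta$ and $\mathcal P_c$. By (4), the design $q\equiv\bar q$ has bounded price. The rest of the proof concerns ODS.

**Lower bound.** Let $K=\lfloor\bar q^{-1/(2\beta)}\rfloor$. Take $V$ uniform on $\{1,\ldots,K\}$, and let $W$ be an independent fair sign. With $x_j=1/4+j/(2K)$, set
$$
\pi=e=x_V,\qquad \mu_1=\tfrac12+\tfrac14eW,\qquad \mu_0=\tfrac12-\tfrac14(1-e)W.
$$
This distribution belongs to $\mathcal P_c$. We have $\tau(X)=W/4$ and $\tau_h=0$ for every $h$. In (1), the terms containing $h(e)W$ cancel, leaving
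$$
\psi_h=(2A-1)w_A(e)(Y-\tfrac12)+\tfrac14h'(e)(A-e)W.
$$
Since $P(W=1\mid S)\in[5/16,11/16]$, it follows that $\sigma_h\asymp|h'(e)|$.

Choose an infinitely differentiable function $g$ on $\mathbb R$, supported in $[-1,1]$, with $g'(0)=1$. For a small constant $a>0$ depending only on $\beta$ and $g$, the functions
$$
h_j(x)=1+aK^{-\beta}g\{2K(x-x_j)\}
$$
belong to $\mathcal H_\beta$. With $B_j=\{V=j\}$, we have $\sigma_{h_j}\asymp K^{1-\beta}\mathbf 1_{B_j}$. Therefore
$$
\{E(\sigma_{h_j}\mathbf 1_{B_j})\}^2\asymp K^{-2\beta},\qquad
\bar q\mathcal V^*_{h_j}\lesssim\bar q+K^{-2\beta}\lesssim K^{-2\beta}.
$$
The functions $u_j$ are bounded because the support is finite. Proposition 4 gives $R_{\rm ODS}(\mathcal H_\beta)\gtrsim K$.

**Upper bound.** Write $\operatorname{sd}_v$ for standard deviation over $W$ given $V=v$. Define
$$
\begin{aligned}
\eta_h&=h'(\pi)\{\tau(X)-\tau_h\}-w_1(\pi)(\mu_1-\tau_h)-w_0(\pi)\mu_0,\\
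d(v)&=\operatorname{sd}_v(\pi),\qquad s_h(v)=d(v)+\operatorname{sd}_v(\eta_h).
\end{aligned}
$$

**Lemma 2.** Let $P\in\mathcal P_c$, and suppose that $h$, $1/h$, and $|h'|$ are at most $M$ on $[c,1-c]$. Under ODS, with constants depending only on $c$ and $M$,
$$
\sigma_h\lesssim s_h(V)\lesssim E(\sigma_h\mid V).
$$

*Proof.* Let $\psi_{ay}$ denote $\psi_h$ with $(A,Y)$ fixed at $(a,y)$. Rearranging (1) gives
$$
\psi_{ay}=(2a-1)w_a(\pi)(y-a\tau_h)+(a-\pi)\eta_h.
$$
The distribution of $W$ given $(a,v,y)$ has density in $[c^2,c^{-2}]$ relative to its distribution given $v$. Thus $\sigma_h(a,v,y)\asymp\operatorname{sd}_v(\psi_{ay})$. Each pair $(a,y)$ has conditional probability at least $c^2$. It therefore suffices to prove that $\max_{a,y}\operatorname{sd}_v(\psi_{ay})\asymp s_h(v)$.

The standard deviation of a Lipschitz function of two variables is at most a constant times the sum of their standard deviations. This follows by expressing variance through two independent copies. Since $\psi_{ay}$ is Lipschitz in the bounded pair $(\pi,\eta_h)$, one inequality follows.

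For the other, use
$$
w_a(\pi)=(2a-1)(\psi_{a1}-\psi_{a0}),\qquad
\eta_h=\psi_{10}-\psi_{00}+\tau_hw_1(\pi),\qquad
\pi=\frac{w_0(\pi)}{w_0(\pi)+w_1(\pi)}.
$$
The last expression is Lipschitz in $(w_0,w_1)$ because both are at least $1/M$. ∎

Now let $K=\lceil\bar q^{-1/(2\beta)}\rceil$ and $\zeta=K^{1-\beta}$. Divide $[0,1]$ into $K$ equal intervals $I_j$, and put
$$
B_j=\{e\in I_j,\ d(V)\le1/K\}.
$$
On polynomials $g$ of degree at most $\ell$, define the seminorm
$$
t_v(g)=\operatorname{sd}_v\Big[g'(e)\tau(X)-g(e)\Big\{\frac{\mu_1}{e}+\frac{\mu_0}{1-e}\Big\}\Big].
$$

Fix $h\in\mathcal H_\beta$, and let $g_j$ be its Taylor polynomial of degree $\ell$ at the left endpoint of $I_j$. Replacing $\pi$ by $e$ in $\eta_h$ changes it by $O(|\pi-e|^{\min(1,\beta-1)})$. By Jensen's inequality, this change has conditional $L^2$ norm $O(d^{\min(1,\beta-1)})$, which is $O(d+\zeta)$ on $B_j$.

Replacing $(h(e),h'(e))$ by $(g_j(e),g_j'(e))$ causes a further change of $O(\zeta)$. The terms involving $\tau_h$ are then constant in $W$. Hence $|\operatorname{sd}_V(\eta_h)-t_V(g_j)|\lesssim d+\zeta$ on $B_j$. On that event,
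$$
s_h\lesssim t_V(g_j)+d+\zeta,\qquad t_V(g_j)\lesssim s_h+\zeta. \tag{14}
$$

We next build an envelope that does not depend on $h$, using the basis argument of Refs. [7, 12]. The map $N_j(g)=E\{t_V(g)\mathbf 1_{B_j}\}$ is a seminorm. On its null space, $t_V$ vanishes almost surely on $B_j$.

By Auerbach's lemma, the quotient space has a basis $f_{j1},\ldots,f_{jD_j}$, with $D_j\le\ell+1$, such that $N_j(f_{ji})=1$ and every coordinate of $g$ is at most $N_j(g)$ in absolute value. Thus $F_j=\mathbf 1_{B_j}\sum_it_V(f_{ji})$ satisfies
$$
EF_j\le\ell+1,\qquad t_V(g)\mathbf 1_{B_j}\le F_jN_j(g).
$$
Together with (14), this gives, on $B_j$,
$$
s_h\lesssim F_j\{Es_h+\zeta P(B_j)\}+d+\zeta. \tag{15}
$$
Outside $\bigcup_jB_j$, we have $s_h\lesssim1\le Kd$.

Define
$$
r=1+\frac{d}{Ed}+\sum_{j=1}^K\Big\{P(B_j)+\frac1K\Big\}F_j,
$$
omitting the second term if $Ed=0$. This function does not depend on $h$, and $1\le Er\le2\ell+4$. Since $Ed\le Es_h$, (15) and the bound outside the $B_j$ give
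$$
s_h\lesssim r\,(KEs_h+\zeta)
$$
almost surely. Lemma 2 now yields
$$
E(\sigma_h^2/r)\lesssim K(Es_h)^2+K^{1-\beta}Es_h
\lesssim K\{(E\sigma_h)^2+K^{-2\beta}\}.
$$
Apply (3) with $r/Er$. Because $K^{-2\beta}\le\bar q$ and $E\psi_h^2\gtrsim1$, (4) gives $\mathcal V_h(q)\lesssim K\mathcal V_h^*$ for every $h\in\mathcal H_\beta$. ∎

### A.5 Proof of Proposition 5

**Part (a).** The upper bound $1/\bar q$ always holds. For the lower bound, let $K=\lfloor1/\bar q\rfloor$ and $N=4K^2$. Take $V$ uniform on $\{1,\ldots,K\}$ and a binary $W$ with $P(W=1\mid V=i)=N^{-i}$. Set $\pi=N^{-2V}$ when $W=1$, and $\pi=1/2$ otherwise. Let $Y$ be an independent fair coin. Then $e\in[3/8,1/2]$, $E(\psi_h\mid S)=0$, and
$$
\sigma_h^2=\tfrac14E\{w_A^2(\pi)\mid S\}.
$$

Let $h_j$ be the weight (6) with $(\alpha_1,\alpha_0)=(N^{-2j},1)$. For untreated units, $w_0\le1$. For treated units with $V=i$,
$$
\sigma_{h_j}^2\asymp1+N^{-3i}\min(N^{4i},N^{4j}).
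$$
Thus $\sigma_{h_j}^2\asymp N^j$ on $B_j=\{A=1,V=j\}$, and $\sigma_{h_j}^2\lesssim N^{j-1}$ elsewhere. It follows that
$$
E(\sigma_{h_j}\mathbf 1_{B_j})\asymp E\sigma_{h_j}\asymp N^{j/2}/K,\qquad
E\psi_{h_j}^2\lesssim N^j/K.
$$
Since $\bar q\le1/K$, (4) gives (8) with an absolute constant $\gamma$. The support is finite, so the $u_j$ are bounded. Proposition 4 gives $R_{\rm IS}(\mathcal M)\gtrsim K$.

**Part (b).** Rescale each $h\in\mathcal M$ so that $h(1/2)=1$. On $[c,1-c]$, we then have $2c\le h\le2$ and $|h'|\le2/c$, so Lemma 2 applies uniformly.

With a constant effect, $\eta_h=-h(\pi)\mu_0/\{\pi(1-\pi)\}$. The pairs $(\pi,\eta_h)$ and $(\pi,\mu_0)$ are therefore uniformly Lipschitz functions of each other. Hence
$$
s_h\asymp s:=d+\operatorname{sd}_V(\mu_0),
$$
and $s$ does not depend on $h$. If $Es=0$, every design is optimal. Otherwise, take $r=1/2+s/(2Es)$. Then $E(\sigma_h^2/r)\lesssim(Es)^2\lesssim(E\sigma_h)^2$, and the claim follows from (3) and (4). ∎
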